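# Sharp Rates for Inexact Proximal Adam without Large Batches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive proximal methods can set whole groups of parameters of a neural network to zero. Deleu and Bengio (2021) showed that they converge with an approximate proximal operator, if the gradients are bounded, the momentum vanishes, and the mini-batches have size of order $\varepsilon^{-2}$. We remove all three requirements. With one sample per step, inexact proximal Adam finds an $\varepsilon$-stationary point in $O(\varepsilon^{-4})$ steps, for lower semicontinuous penalties that need not be convex or Lipschitz. We then determine the constant in this rate up to an absolute factor, by proving a matching lower bound for every choice of learning rate and momentum parameters. As Adam's stabilizing constant $\delta$ tends to zero, the constant grows like $\delta^{-1/2}$ for convex penalties and like $\delta^{-1}$ for general ones. The earlier bound grows like $\delta^{-4}$.

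## 1 Introduction

Training a model whose parameters should vanish in groups leads to the composite problem

$$\min_{x\in\mathbb R^N}F(x)=f(x)+h(x),\tag{1}$$

where $f$ is a smooth loss, accessed through stochastic gradients, and $h$ is a non-differentiable penalty. ProxGen (Yun et al., 2020) addresses (1) by following each step of an adaptive optimizer, such as Adam (Kingma & Ba, 2015), with a proximal step in the metric of the preconditioner $D_t$. Deleu and Bengio (2021) reduced this step to a scalar equation for two group penalties. Their convergence theorem (Theorem 3 and Corollary 1 there) allows the equation to be solved approximately.

That theorem assumes bounded stochastic gradients, bounded updates, and $\delta I\preceq D_t\preceq\kappa\delta I$. It also requires geometrically decaying momentum, which excludes Adam's own update. Reaching accuracy $\varepsilon$ takes batches of size $\Omega(\varepsilon^{-2})$. With the constants in its proof, the resulting sample bound is at least of order $\kappa^4L\Delta\sigma^2/\varepsilon^4$. Here $L$ is the smoothness constant, $\Delta$ the initial gap, and $\sigma^2$ the variance.

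In this paper, we analyze the bias-corrected Adam update with a single sample per step. We first give a bound that holds at every horizon, for every penalty and every preconditioner $D_t\succeq\delta I$ (Theorem 1). We then sharpen it for Adam's preconditioner (Theorem 2) and show that no tuning of Adam does better (Theorem 3). Together, the last two results determine the leading term of the worst-case complexity in all parameters, including the dimension and the degree of non-convexity of $h$.

## 2 Related work

**Adaptive proximal methods.** The large-batch analysis goes back to Xu et al. (2019) and Yun et al. (2020). Huang and Lee (2024) replaced the inexactness condition of Deleu and Bengio by a checkable one that needs no local smoothness of $h$. They kept the other assumptions of Yun et al.

More recent bounds still contain a noise term that does not vanish at fixed batch size. This is so for adaptive proximal steps with convex $h$ (Wang & Yurtsever, 2026; Zhu & Huang, 2026b). Zhu and Huang (2026a) allow constant momentum in proximal Adam, with exact gradients, convex $h$, and a bounded preconditioner.

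**Small batches.** Momentum close to one can replace a large batch (Cutkosky & Mehta, 2020; Guo et al., 2021). The work closest to Theorem 1 is that of Gao et al. (2024). They obtain $O(\varepsilon^{-4})$ for inexact proximal steps without a preconditioner, when $h$ is convex or differentiable. Our proof of Theorem 1 adapts their argument.

Several adaptive methods reach the same exponent with small batches:

- Yuan (2025) uses a scalar adaptive step size that needs no knowledge of $L$ or $\sigma$. The stochastic gradients must be bounded, and $h$ must be convex or Lipschitz on its domain.
- Alacaoglu et al. (2020) and Huang et al. (2021) treat convex constraints with AMSGrad and SUPER-ADAM respectively, under other measures of stationarity.

**Lower bounds.** In high dimension, every algorithm needs $\Omega(L\Delta\sigma^2/\varepsilon^4)$ samples, already for $h=0$ (Arjevani et al., 2023). For $h=0$, bounds for Adam can be logarithmic in $1/\delta$ (Défossez et al., 2022). For composite problems, Gao et al. (2024) exhibit a noise floor in the absence of momentum. Bojovic et al. (2026) slow down AdaGrad by moving a linear term between $f$ and $h$. We use both devices. We know of no earlier matching upper and lower bounds for proximal Adam.

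## 3 Structured sparsity inducing penalties

Let $\mathcal G$ be a collection of disjoint groups of coordinates, with weights $\lambda_g>0$. The two penalties studied by Deleu and Bengio can be written as

$$h(x)=\sum_{g\in\mathcal G}\int_0^{\|x_g\|}(\lambda_g-\rho r)_+\,dr.\tag{2}$$

The case $\rho=0$ is the mixed $\ell_1/\ell_2$ norm, and $\rho=1/\beta$ is group MCP with parameter $\beta$.

A penalty is *$\rho$-weakly convex* if $h+\frac\rho2\|\cdot\|^2$ is convex. This holds for (2), because $(\lambda_g-\rho r)_++\rho r$ is non-negative and non-decreasing in $r$. We let $\rho=\infty$ mean that no such condition is imposed. This covers, for example, the number of non-zero groups and the indicator of any closed set.

We write $\widehat\partial$ for the Fréchet subdifferential (Rockafellar & Wets, 2009). It satisfies $\widehat\partial F=\nabla f+\widehat\partial h$. For $\rho<\infty$,

$$h(y)\ge h(x)+\langle\zeta,y-x\rangle-\tfrac\rho2\|y-x\|^2\qquad\text{for all }\zeta\in\widehat\partial h(x).\tag{3}$$

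Stationarity is measured by $\operatorname{dist}(0,\widehat\partial F(x))$ at the iterate itself. This measure is sensitive to exact zeros: for the $\ell_1/\ell_2$ norm, it is at least $\lambda_g-\|\nabla_gf(x)\|$ whenever $x_g\neq0$.

## 4 Adaptive proximal optimizers

Fix $\alpha,\delta>0$, $\beta_1\in[0,1)$ and $\beta_2\in[0,1]$. Set

$$a=1-\beta_1,\quad A_t=\sum_{k=0}^{t-1}\beta_1^k,\quad a_t=\frac1{A_t},\qquad b=1-\beta_2,\quad B_t=\sum_{k=0}^{t-1}\beta_2^k,\quad b_t=\frac1{B_t}.$$

Given a stochastic gradient $g_t$ at $x_t$, Adam's bias-corrected estimates are, coordinatewise,

$$m_t=(1-a_t)m_{t-1}+a_tg_t,\qquad v_t=(1-b_t)v_{t-1}+b_tg_t^2,\qquad D_t=\operatorname{diag}(\delta+\sqrt{v_t}),\tag{4}$$

with $m_0=v_0=0$. Write $\|z\|_D^2=\langle z,Dz\rangle$. The exact update $\operatorname{prox}^{D_t}_{\alpha h}(x_t-\alpha D_t^{-1}m_t)$ minimizes

$$\Omega_t(x)=\langle m_t,x-x_t\rangle+\frac1{2\alpha}\|x-x_t\|_{D_t}^2+h(x).\tag{5}$$

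**Definition 1.** Step $t$ is *$\tau_t$-accurate* if

$$\operatorname{dist}\big(0,\widehat\partial\Omega_t(x_{t+1})\big)\le\tau_t\quad\text{and}\quad\Omega_t(x_{t+1})\le\Omega_t(x_t)+\tau_t\|x_{t+1}-x_t\|+\frac{\alpha\tau_t^2}\delta.$$

Exact steps are $0$-accurate, and the condition of Huang and Lee (2024) is a special case. So is that of Deleu and Bengio. In their notation, $\Omega_t$ is $(L'+1/\gamma)$-smooth near its minimizer and $1/\gamma\ge\delta/\alpha$, so one can take $\tau_t=(L'+1/\gamma)\varepsilon_{t+1}$.

For the penalties (2), accuracy can be read off the scalar equation. Suppose that $\alpha\rho<\delta$. Let $y$ and $D=\operatorname{diag}(d_i)$ be the restrictions of $x_t-\alpha D_t^{-1}m_t$ and $D_t$ to a group $g$. The formulas of Deleu and Bengio return $y$ if $\rho\|y\|>\lambda_g$, and $0$ if $\|Dy\|\le\alpha\lambda_g$. In the remaining case they return

$$[z_g(\theta)]_i=\frac{d_i\theta y_i}{(d_i-\alpha\rho)\theta+\alpha\lambda_g},\tag{6}$$

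evaluated at the positive root of $\|z_g(\theta)\|=\theta$.

**Proposition 1.** *In each group of the third kind, replace the root by any $\theta_g>0$ with $\rho\theta_g\le\lambda_g$. The step is $\tau_t$-accurate provided that, summing over these groups,*

$$\sum_g\lambda_g^2\Big(1-\frac{\|z_g(\theta_g)\|}{\theta_g}\Big)^2\le\tau_t^2.$$

The proof is in Appendix A. Since $\log(\|z_g(\theta)\|/\theta)$ is decreasing and 1-Lipschitz in $\log\theta$, bisection meets this test at a cost logarithmic in $1/\tau_t$.

## 5 Convergence analysis

Let $\mathbb E_t$ denote expectation conditional on everything that precedes the draw of $g_t$, and let $F_\star=\inf F$. The constants $L,\Delta,\sigma$ are positive.

**Assumption 1.**

1. **Smoothness.** $\nabla f$ is $L$-Lipschitz, $h:\mathbb R^N\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous, and $F(x_1)-F_\star\le\Delta$.
2. **Variance.** $\mathbb E_tg_t=\nabla f(x_t)$ and $\mathbb E_t\|g_t-\nabla f(x_t)\|^2\le\sigma^2$.

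Throughout, step $t$ is $\tau_t$-accurate for a deterministic $\tau_t$, and $\tau^2=\frac1T\sum_{t\le T}\tau_t^2$. The error of a uniformly sampled iterate is

$$\mathcal R_T=\frac1T\sum_{t=1}^T\mathbb E\operatorname{dist}\big(0,\widehat\partial F(x_{t+1})\big).$$

The first theorem uses $m_t$ from (4). The preconditioner is arbitrary: it may be non-diagonal and may depend on $g_t$.

**Theorem 1 (Any preconditioner).** *Suppose that Assumption 1 holds, that $D_t\succeq\delta I$ is symmetric with $\mathbb E\|D_t\|\le\bar D$ for $t\le T$, and that $\alpha\le a\delta/(8L)$. Then*

$$\mathcal R_T^2\le49\,\bar D\,\Phi,\qquad\text{where}\quad\Phi=\frac\Delta{\alpha T}+\frac1\delta\Big(a\sigma^2+\frac{\sigma^2\log(eT)}T+\tau^2\Big).$$

*If $\|D_t\|\le\bar D$ almost surely, the same bound holds for $\frac1T\sum_t\mathbb E\operatorname{dist}(0,\widehat\partial F(x_{t+1}))^2$.*

The variance is multiplied by $a=1-\beta_1$, which is why large batches are unnecessary. For Adam, the bound $\bar D$ can be derived rather than assumed. To do so we need a scale for $\nabla f$, which need not vanish at a minimizer of $F$.

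**Assumption 2.** The penalty is $\rho$-weakly convex, with $\rho\in[0,\infty]$. For some $G\ge\sigma+\sqrt{L\Delta}$,

$$\|\nabla f(x)\|\le G+\sqrt{2L(F(x)-F_\star)}\qquad\text{for all }x\in\operatorname{dom}h.\tag{7}$$

Such a $G$ always exists when $f$ and $h$ are bounded below. Indeed, $\|\nabla f\|^2\le2L(f-\inf f)$, so (7) holds once $G^2\ge2L(F_\star-\inf f-\inf h)$. Inequality (7) also holds when $h$ is $G$-Lipschitz, as one sees by moving a distance $(\|\nabla f(x)\|-G)_+/L$ along $-\nabla f(x)$. We set

$$\Gamma=\delta+G,\qquad\kappa=\Gamma/\delta.$$

**Corollary 1 (One sample per step).** *Under Assumptions 1 and 2, run (4) with any $\beta_2$ and with*

$$a=\min\Big\{1,\sqrt{\frac{L\Delta}{\sigma^2T}}\Big\},\qquad\alpha=\frac{a\delta}{8L},\qquad\tau^2\le\frac{L\Delta}{aT}.$$

*Then, for every $T\ge1$ and an absolute constant $C$,*

$$\mathcal R_T^2\le C\kappa\Big(\sigma\sqrt{\frac{L\Delta}T}+\frac{L\Delta+\sigma^2\log(eT)}T\Big).$$

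The leading complexity is $\kappa^2L\Delta\sigma^2/\varepsilon^4$, and a fixed solver tolerance of order $\varepsilon/\sqrt\kappa$ suffices. For $\delta\ge G$ this matches the bound of Arjevani et al. (2023) for all algorithms. Adam is normally run with a much smaller $\delta$, and then more can be said. Define

$$\mathcal L=L\sqrt\kappa+\min\{\rho,L\}\,\kappa,\qquad\nu=\min\Big\{\frac{\sigma^2}\delta,\ \sigma\sqrt N\Big\},\qquad\varepsilon_T=\Big(\frac{\mathcal L\Delta\Gamma\nu}T\Big)^{1/4}.\tag{8}$$

Below, $T_0$ depends only on $L,\Delta,\sigma,G,\rho,\delta,N$.

**Theorem 2 (Sharp rate for Adam).** *Under Assumptions 1 and 2, run (4) with*

$$1-\beta_1=a=\sqrt{\frac{32\mathcal L\Delta}{\Gamma\nu T}},\qquad\alpha=\frac{a\Gamma}{32\mathcal L},\qquad0\le1-\beta_2\le T^{-3/4},\qquad\tau_t\le\frac\sigma T.$$

*Then $\mathcal R_T\le70\,\varepsilon_T$ for all $T\ge T_0$.*

The proofs are in Appendix B. Two effects account for the gain over Corollary 1. First, Adam's denominator normalizes the noise, which replaces $\sigma^2/\delta$ by $\nu$. Second, a convex penalty damps the oscillations caused by momentum. This allows the ratio $\alpha/a$ to grow by a factor of order $\sqrt\kappa$. Group MCP enjoys the same bound as a convex penalty as soon as $\beta\ge\sqrt\kappa/L$.

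## 6 Lower bound

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Fix $N\ge2$, $L,\Delta,\sigma,\delta>0$, $\rho\in[0,\infty]$ and $G\ge\sigma+\sqrt{L\Delta}$. Let $T\ge T_0$, and let $\alpha>0$, $\beta_1\in[0,1)$ and $\beta_2\in[0,1]$ be arbitrary. Then there is a problem satisfying Assumptions 1 and 2 on which the exact steps of proximal Adam are unique and*

$$\mathcal R_T\ge c\,\varepsilon_T.$$

*The problem can be chosen with $\|\nabla f\|\le G$ and $\|g_t-\nabla f(x_t)\|\le\sigma$.*

The proof is in Appendix C. By Theorems 2 and 3, as $\varepsilon\to0$, optimally tuned proximal Adam needs

$$\Theta\big(\mathcal L\Delta\Gamma\nu/\varepsilon^4\big)$$

samples, with absolute constants. In units of $L\Delta/\varepsilon^4$, the extreme cases are as follows.

| Penalty | $\delta\le\sigma/\sqrt N$ | $\delta\ge\sigma/\sqrt N$ |
|---|---|---|
| Convex | $\sigma\sqrt N\,G^{3/2}\delta^{-1/2}$ | $\kappa^{3/2}\sigma^2$ |
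| Lower semicontinuous | $\sigma\sqrt N\,G^2\delta^{-1}$ | $\kappa^2\sigma^2$ |

In particular, the logarithmic dependence on $1/\delta$ known for $h=0$ does not extend to convex penalties.

## 7 Conclusion

Inexact proximal Adam attains the rate $T^{-1/4}$ without large batches, bounded gradients, or vanishing momentum. Its worst-case constant is given by (8).

The matching bounds concern large $T$, and we have not optimized $T_0$, which grows as $\delta$ decreases. The tunings use the problem parameters. The lower bound covers hyperparameters that stay constant during the run, with a uniformly sampled output. It is a worst case over all $\rho$-weakly convex penalties, so schedules, or the special form of (2), may allow better constants.

## A Proof of Proposition 1

Up to a constant, $\Omega_t$ splits over the groups into $\|x-y\|_D^2/(2\alpha)$ plus the penalty of the group. Unpenalized coordinates are updated exactly.

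If $\rho\|y\|>\lambda_g$, the gradient at $y$ vanishes. If $\|Dy\|\le\alpha\lambda_g$, the subdifferential at $0$ is the ball of radius $\lambda_g$ centered at $-Dy/\alpha$, and it contains $0$.

In the third case $z=z_g(\theta_g)$ is non-zero, and (6) says that $D(z-y)/\alpha=-(\lambda_g/\theta_g-\rho)z$. Since $\rho\theta_g\le\lambda_g$, the gradient at $z$ is

$$\big[(\lambda_g/\|z\|-\rho)_+-(\lambda_g/\theta_g-\rho)_+\big]z.$$

Its norm is at most $\lambda_g\,|1-\|z\|/\theta_g|$. Hence some $r\in\widehat\partial\Omega_t(x_{t+1})$ has $\|r\|\le\tau_t$.

Finally, $\Omega_t$ is convex because $\alpha\rho<\delta$. Thus $\Omega_t(x_{t+1})\le\Omega_t(x_t)+\langle r,x_{t+1}-x_t\rangle$, which gives the second condition. ∎

## B Proof of the convergence analysis

We use the notation

$$\mu_t=\nabla f(x_t),\quad\xi_t=g_t-\mu_t,\quad s_t=x_{t+1}-x_t,\quad u_t=D_ts_t/\alpha,\quad Q_t=\langle u_t,s_t\rangle,$$

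$$n_t=a_t\sum_{k\le t}\beta_1^{t-k}\xi_k,\quad Z_t=\|n_t\|^2_{D_t^{-1}},\quad e_t=\mu_t-m_t+n_t,\quad\ell_t=\|e_t\|+L\|s_t\|.$$

Thus $n_t$ is the noise in the momentum and $e_t$ is its lag. We have $\|s_t\|^2\le\alpha Q_t/\delta$ and $\|u_t\|^2\le\|D_t\|Q_t/\alpha$. With $A_0=0$,

$$A_t-1=\beta_1A_{t-1},\qquad A_t\le t,\qquad0\le a_t-a=\beta_1^ta_t\le1/t.\tag{9}$$

The same relations hold for $B_t$ and $b_t$. By Definition 1, there is $\zeta_{t+1}\in\widehat\partial h(x_{t+1})$ with

$$m_t+u_t+\zeta_{t+1}=r_t,\qquad\|r_t\|\le\tau_t.\tag{10}$$

### B.1 Arbitrary preconditioners

**Lemma 1.** *Under Assumption 1, $\mathbb E\|n_t\|^2\le a_t\sigma^2$, and for every $j$,*

$$\sum_{t\le j}\ell_t^2\le(L/a)^2\sum_{t\le j}\|s_t\|^2.$$

*Let $q=\frac1{\alpha T}\sum_{t\le T}\mathbb EQ_t$ and $\bar a=a+\log(eT)/T$. If $\mathbb E\|D_t\|\le\bar D$ for $t\le T$, then*

$$\mathcal R_T\le\Big(\sqrt{\bar D}+\frac{L\alpha}{a\sqrt\delta}\Big)\sqrt q+\sigma\sqrt{\bar a}+\tau.\tag{11}$$

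*Proof.* The $\xi_k$ are orthogonal. Their weights in $n_t$ sum to one and are at most $a_t$, which gives the first claim.

Next, $e_1=0$ and $e_t=(1-a_t)(e_{t-1}+\mu_t-\mu_{t-1})$. Hence $\ell_t\le\beta_1\ell_{t-1}+L\|s_t\|$, with $\ell_0=0$. The triangle inequality in $\mathbb R^j$ gives the second claim.

By (10), the vector $\mu_{t+1}+\zeta_{t+1}\in\widehat\partial F(x_{t+1})$ equals $\mu_{t+1}-\mu_t+e_t-n_t-u_t+r_t$. Therefore

$$\operatorname{dist}(0,\widehat\partial F(x_{t+1}))\le\sqrt{\|D_t\|Q_t/\alpha}+\ell_t+\|n_t\|+\tau_t.\tag{12}$$

Average over $t$, take expectations, and apply Cauchy–Schwarz to each term. ∎

**Lemma 2.** *Under Assumption 1, if $\alpha\le a\delta/(8L)$, then for every $j\le T$,*

$$F(x_{j+1})-F_\star+\frac18\sum_{t\le j}Q_t\le\Delta+2\alpha\sum_{t\le T}Z_t+\frac{3\alpha T\tau^2}\delta.$$

*Proof.* Smoothness and Definition 1 give

$$F(x_{t+1})-F(x_t)\le-\tfrac12Q_t+\ell_t\|s_t\|-\langle n_t,s_t\rangle+\tau_t\|s_t\|+\alpha\tau_t^2/\delta.$$

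By Lemma 1, $\sum_{t\le j}\ell_t\|s_t\|\le(L/a)\sum_{t\le j}\|s_t\|^2\le\frac18\sum_{t\le j}Q_t$. Young's inequality gives

$$|\langle n_t,s_t\rangle|\le Q_t/8+2\alpha Z_t,\qquad\tau_t\|s_t\|\le Q_t/8+2\alpha\tau_t^2/\delta.$$

Summing over $t\le j$ proves the claim. ∎

**Proof of Theorem 1.** Since $\mathbb EZ_t\le a_t\sigma^2/\delta$, Lemma 2 yields

$$q\le24\Phi,\qquad\mathbb EF(x_t)-F_\star\le3\alpha T\Phi\quad(t\le T).\tag{13}$$

Neither inequality uses $\bar D$. We also have $L\alpha/(a\sqrt\delta)\le\sqrt{\bar D}/8$ and $\sigma\sqrt{\bar a}+\tau\le\sqrt{2\delta\Phi}$. So (11) gives

$$\mathcal R_T\le\big(\tfrac98\sqrt{24}+\sqrt2\big)\sqrt{\bar D\Phi}\le7\sqrt{\bar D\Phi}.$$

If $\|D_t\|\le\bar D$ almost surely, Minkowski's inequality applied to (12) bounds the root mean square by the same right-hand side as (11). ∎

**Lemma 3.** *Under Assumptions 1 and 2, suppose that $\mathbb EF(x_t)-F_\star\le E$ for all $t\le T$. Then, for $t\le T$ and $D_t$ as in (4),*

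$$\mathbb E\|\mu_t\|^2\le(G+\sqrt{2LE})^2,\qquad\mathbb E\|D_t\|\le\delta+\sigma+G+\sqrt{2LE}.$$

*Proof.* The first bound follows from (7) and Minkowski's inequality. For the second, use

$$\|D_t\|\le\delta+\Big(b_t\sum_{k\le t}\beta_2^{t-k}\|g_k\|^2\Big)^{1/2},$$

then Jensen's inequality and $\mathbb E\|g_k\|^2\le\mathbb E\|\mu_k\|^2+\sigma^2$. ∎

**Proof of Corollary 1.** The choice of $a$ gives $a\sigma^2\le L\Delta/(aT)$. Hence

$$\delta\Phi\le\frac{10L\Delta}{aT}+\frac{\sigma^2\log(eT)}T.$$

By (13), Lemma 3 applies with $E=3\alpha T\Phi$. Since $\log(eT)\le2\sqrt T$,

$$2LE=\tfrac34aT\delta\Phi\le\tfrac{15}2L\Delta+\tfrac32\sigma\sqrt{L\Delta}\le9G^2.$$

We may therefore take $\bar D=5\Gamma$ in Theorem 1. Finally, $L\Delta/(aT)=\max\{L\Delta/T,\ \sigma\sqrt{L\Delta/T}\}$. ∎

### B.2 Sharp rate for Adam

This subsection uses the setting of Theorem 2. The symbols $K$, $O(\cdot)$ and $o(\cdot)$ depend only on $L,\Delta,\sigma,G,\rho,\delta,N$. Both $a$ and $\alpha$ are constant multiples of $T^{-1/2}$. By (9), with sums over $t\le T$,

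$$\alpha a\nu T=\Delta,\qquad\sum a_t=O(T^{1/2}),\qquad\sum a_t^2=O(1),\qquad\sum b_t=O(T^{1/4}).\tag{14}$$

Take $T$ large enough that $b\le a<1$ and $\alpha L\le\delta/16$. Then $b_t\le a_t$.

Following Ward et al. (2020), we compare $D_t$ with a matrix that does not depend on the current sample. Let $\tilde D_t$ be obtained from (4) by replacing $g_t$ with $\mu_t$. For $w\ge0$, the map $z\mapsto\sqrt{w+b_tz^2}$ is $\sqrt{b_t}$-Lipschitz. Also, $v_t\ge(1-a_t)v_{t-1}$. Hence

$$\|D_t-\tilde D_t\|\le\sqrt{b_t}\,\|\xi_t\|,\qquad D_t\succeq\sqrt{1-a_t}\,D_{t-1}\quad(t\ge2\text{ in the second}).\tag{15}$$

The noise enters through

$$W=\sum_{t\le T}a_t\,\mathbb E\|\xi_t\|^2_{D_t^{-1}}.$$

**Lemma 4.** *Uniformly in $j\le T$,*

$$\mathbb EF(x_{j+1})-F_\star+\frac1{16}\sum_{t\le j}\mathbb EQ_t\le\Delta+2\alpha W+o(1).$$

*Proof.* **The case $\rho\ge L$.** Here $\alpha\le a\delta/(32L)$, so Lemma 2 applies. Since $\alpha T\tau^2=o(1)$, it suffices to prove $\sum_t\mathbb EZ_t\le W+O(T^{3/8})$.

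Expand $A_tn_t=(A_t-1)n_{t-1}+\xi_t$ in the norm of $D_t^{-1}$. By (15), $(1-a_t)D_t^{-1}\preceq D_{t-1}^{-1}$, so

$$A_tZ_t\le\beta_1A_{t-1}Z_{t-1}+2(1-a_t)\langle n_{t-1},D_t^{-1}\xi_t\rangle+a_t\|\xi_t\|^2_{D_t^{-1}}.$$

For $t=1$ only the last term is present. Since $\mathbb E_t\tilde D_t^{-1}\xi_t=0$, (15) gives

$$|\mathbb E_t\langle n_{t-1},D_t^{-1}\xi_t\rangle|\le\|n_{t-1}\|\sqrt{b_t}\,\sigma^2/\delta^2.$$

By Lemma 1, Cauchy–Schwarz and (14), the expected cross terms sum to at most $K\sum_{t\ge2}\sqrt{a_{t-1}b_t}=O(T^{3/8})$. Summing the recursion therefore gives

$$\sum_taA_t\,\mathbb EZ_t\le W+O(T^{3/8}).$$

The remaining part is $\sum_t(1-aA_t)\mathbb EZ_t\le\sum_t(a_t-a)\sigma^2/\delta=O(\log T)$.

**The case $\rho<L$: difference of consecutive iterates.** Now $\alpha\rho\le a\delta/32$. We use a kinetic energy, as in the analysis of inertial methods (Ochs et al., 2014). The penalty plays the role of the Hessian-driven damping of Alvarez et al. (2002).

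From $g_t=A_tm_t-(A_t-1)m_{t-1}$ and (10),

$$g_t+\zeta_{t+1}=A_t(r_t-u_t)-(A_t-1)(r_{t-1}-u_{t-1})-(A_t-1)(\zeta_{t+1}-\zeta_t).$$

Terms with the factor $A_t-1$ are absent for $t=1$. By smoothness and (3),

$$F(x_{t+1})-F(x_t)\le\langle\mu_t+\zeta_{t+1},s_t\rangle+\tfrac{L+\rho}2\|s_t\|^2,\qquad\langle\zeta_{t+1}-\zeta_t,s_t\rangle\ge-\rho\|s_t\|^2.$$

Using $A_t\le1/a$, we obtain

$$F(x_{t+1})-F(x_t)\le-A_tQ_t+(A_t-1)\langle u_{t-1},s_t\rangle+\Big(\frac L2+\frac\rho a\Big)\|s_t\|^2+\frac{2\sigma}{aT}\|s_t\|-\langle\xi_t,s_t\rangle.$$

The third term is at most $Q_t/16$. The fourth is at most $Q_t/16+K\alpha/T$, because $a^2T$ is constant. For the second, Cauchy–Schwarz in the metric $D_{t-1}$ and (15) give

$$(A_t-1)\langle u_{t-1},s_t\rangle\le A_t(1-a_t)^{3/4}\sqrt{Q_{t-1}Q_t}\le\big(A_t-\tfrac34\big)\frac{Q_{t-1}+Q_t}2.$$

After summation, the first two terms give $Q_t$ a coefficient of at most

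$$-A_t+\tfrac12\big(A_t-\tfrac34\big)+\tfrac12\big(A_{t+1}-\tfrac34\big)\le-\tfrac14.$$

Consequently, on every sample path,

$$F(x_{j+1})-F_\star+\frac18\sum_{t\le j}Q_t\le\Delta-\sum_{t\le j}\langle\xi_t,s_t\rangle+K\alpha.\tag{16}$$

Since $|\langle\xi_t,s_t\rangle|\le Q_t/16+4\alpha\|\xi_t\|^2/\delta$, this also shows that $Q_t$ and $F(x_t)$ are integrable.

**Bound on $\mathbb E_t\langle\xi_t,s_t\rangle$.** Let $\tilde s_t$ be the exact step obtained by replacing $g_t$ with $\mu_t$. It uses $m_t-a_t\xi_t$ and $\tilde D_t$. Its subproblem is strongly convex, so $\tilde s_t$ is unique and is determined before $g_t$ is drawn.

Put $w=s_t-\tilde s_t$. Subtracting the two optimality conditions and using (3), we get

$$\langle D_ts_t-\tilde D_t\tilde s_t,w\rangle\le\alpha\langle r_t-a_t\xi_t,w\rangle+\tfrac\delta2\|w\|^2.$$

The vector on the left equals both $D_tw+(D_t-\tilde D_t)\tilde s_t$ and $\tilde D_tw+(D_t-\tilde D_t)s_t$. Together with (15), these two forms give respectively

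$$\|w\|_{D_t}\le2\alpha a_t\|\xi_t\|_{D_t^{-1}}+\frac2{\sqrt\delta}\big(\alpha\tau_t+\sqrt{b_t}\,\|\xi_t\|\,\|\tilde s_t\|\big),\tag{17}$$

$$\|w\|\le\frac2\delta\big(\alpha\tau_t+\alpha a_t\|\xi_t\|+\|\xi_t\|\,\|s_t\|\big).\tag{18}$$

Take $\mathbb E_t$ in $\|\tilde s_t\|\le\|s_t\|+\|w\|$. By (18), Cauchy–Schwarz, and $\tau_t\le\sigma a_t$,

$$\|\tilde s_t\|\le K\big(\sqrt{\alpha\,\mathbb E_tQ_t}+\alpha a_t\big).$$

Now $\mathbb E_t\langle\xi_t,s_t\rangle=\mathbb E_t\langle\xi_t,w\rangle$. Hence (17) gives

$$\begin{aligned}|\mathbb E_t\langle\xi_t,s_t\rangle|&\le2\alpha a_t\,\mathbb E_t\|\xi_t\|^2_{D_t^{-1}}+K\big(\alpha/T+\sqrt{b_t}\,\|\tilde s_t\|\big)\\&\le2\alpha a_t\,\mathbb E_t\|\xi_t\|^2_{D_t^{-1}}+\tfrac1{16}\mathbb E_tQ_t+K\alpha(b_t+a_t^2).\end{aligned}$$

The second line uses Young's inequality and $1/T\le b_t$. By (14), the last terms sum to $O(T^{-1/4})$. Taking expectations in (16) completes the proof. ∎

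**Lemma 5.** $W\le3a\nu T+O(\log T)$.

*Proof.* From $D_t\succeq\delta I$ and (9),

$$W\le(aT+\log(eT))\,\sigma^2/\delta.$$

This settles the case $\nu=\sigma^2/\delta$. In all cases it shows that $\alpha W=O(1)$, so Lemmas 4 and 3 give $\mathbb E\|\mu_t\|^2\le K$ for $t\le T$. We use this to treat $\nu=\sigma\sqrt N$.

Define, coordinatewise,

$$V_t=b_t\sum_{k\le t}\beta_2^{t-k}\xi_k^2,\qquad M_t=2b_t\sum_{k\le t}\beta_2^{t-k}\mu_k\xi_k,\qquad V_0=M_0=0.$$

Then $v_t\ge V_t+M_t$. Orthogonality of martingale differences gives $\mathbb E\|M_t\|^2\le Kb_t$. Since $g_t^2\ge\xi_t^2/2-\mu_t^2$, the recursion (4) yields

$$v_t\ge V_t/2-|M_{t-1}|-b_t\mu_t^2.$$

Consider the event $\{\|M_{t-1}\|+b_t\|\mu_t\|^2\le\delta^2\}$. On it, $(D_t)_{ii}^2\ge\delta^2+v_{t,i}\ge V_{t,i}/2$ for every $i$. For $t\ge2$, Markov's inequality bounds the probability of its complement by $Kb_{t-1}$. The event is determined before $g_t$ is drawn, so its complement contributes at most $Kb_{t-1}\sigma^2/\delta$ to $\mathbb E\|\xi_t\|^2_{D_t^{-1}}$. With the convention $0/0=0$,

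$$\sum_t\mathbb E\|\xi_t\|^2_{D_t^{-1}}\le\sqrt2\sum_{t,i}\mathbb E\frac{\xi_{t,i}^2}{\sqrt{V_{t,i}}}+O(T^{1/4}).\tag{19}$$

We telescope as for AdaGrad (Duchi et al., 2011). From $\xi_t^2=B_t\big(V_t-(1-b_t)V_{t-1}\big)$,

$$\frac{\xi_t^2}{\sqrt{V_t}}\le2B_t\Big(\sqrt{V_t}-\sqrt{(1-b_t)V_{t-1}}\Big)\le2B_t\sqrt{V_t}-2\beta_2B_{t-1}\sqrt{V_{t-1}}.$$

The sum over $t$ is at most $2\big(B_T\sqrt{V_T}+b\sum_{t<T}B_t\sqrt{V_t}\big)$. Moreover,

$$B_T+b\sum_{t<T}B_t=T,\qquad\mathbb E\sum_i\sqrt{V_{t,i}}\le\sigma\sqrt N.$$

So (19) is at most $2\sqrt2\,\sigma\sqrt N\,T+O(T^{1/4})$. Multiply by $a$ and add $\sum_t(a_t-a)\sigma^2/\delta=O(\log T)$ to bound $W$. ∎

**Proof of Theorem 2.** By Lemma 5 and (14), the right-hand side of Lemma 4 is at most $7\Delta+o(1)$, hence at most $8\Delta$ for large $T$. Thus $q\le128\Delta/(\alpha T)=128a\nu$, and Lemma 3 allows $\bar D=5\Gamma$.

Since $\mathcal L\ge L\sqrt\kappa$, we have $L\alpha/(a\sqrt\delta)\le\sqrt\Gamma/32$. Since $\sigma^2\le\Gamma\nu$, we have $\sigma\sqrt{\bar a}+\tau\le2\sqrt{a\Gamma\nu}$ for large $T$. Now (11) gives

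$$\mathcal R_T\le\Big[\big(\sqrt5+\tfrac1{32}\big)\sqrt{128}+2\Big]\sqrt{a\Gamma\nu}\le28\cdot32^{1/4}\,\varepsilon_T\le70\,\varepsilon_T.\qquad∎$$

## C Proof of the lower bound

Fix $T,\alpha,\beta_1,\beta_2$. Let $\mathcal E$ be the supremum of $\mathcal R_T$ over the problems allowed in Theorem 3. Here $c$ and $C$ denote positive absolute constants that may change from line to line.

We construct four problems, each valid for every $\beta_2$. Only the second has noise. The first three have convex penalties, so their steps are unique. Problems in fewer than $N$ variables are padded with variables on which $f$ and $h$ do not depend.

### C.1 Slow progress

In one variable, take

$$f(x)=Gx,\qquad h(x)=-Gx+\lambda|x|,\qquad\lambda^2=\frac{\Gamma\Delta}{2\alpha T},\qquad x_1=\Delta/\lambda.$$

The cancelling linear terms follow Bojovic et al. (2026). We have $m_t=G$ and $D_t=\Gamma$, so each step moves left by $\alpha\lambda/\Gamma=x_1/(2T)$. All iterates remain positive, and $F'=\lambda$ there. Hence

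$$\mathcal E^2\ge\frac{\Gamma\Delta}{2\alpha T}.\tag{20}$$

### C.2 Noise floor

This example adds momentum and an anisotropic metric to Proposition 1 of Gao et al. (2024). Let

$$p=(1,0,\dots,0),\qquad p'=\frac{(0,1,\dots,1)}{\sqrt{N-1}},\qquad d=\delta+\frac\sigma{\sqrt{N-1}}.$$

Take $f(x)=G\langle p,x\rangle$ and $\xi_t=\pm\sigma p'$, with independent fair signs. Then $D_t=D=\operatorname{diag}(\Gamma,d,\dots,d)$ for all $t$. Set

$$w=\sqrt\Gamma\,p+\sqrt d\,p',\qquad h(x)=-f(x)+\frac{\langle w,x\rangle^2}{2\alpha},\qquad x_1=0.$$

Write $z_t=\langle w,x_t\rangle$ and $n_t=\eta_tp'$. The optimality condition is $\alpha n_t+Ds_t+z_{t+1}w=0$. Pair it with $D^{-1}w$ and use $\langle w,D^{-1}w\rangle=2$ to get

$$3z_{t+1}-z_t=-\alpha\eta_t/\sqrt d.$$

Since $z_1=0$, it follows that $4\sum_t|z_{t+1}|\ge\alpha\sum_t|\eta_t|/\sqrt d$. Also, $\|\nabla F(x_{t+1})\|\ge\sqrt\Gamma\,|z_{t+1}|/\alpha$. Next,

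$$\mathbb E\eta_t^2=\sigma^2\,\frac{(1-\beta_1)(1+\beta_1^t)}{(1+\beta_1)(1-\beta_1^t)}\ge\frac{a\sigma^2}2,\qquad\mathbb E\eta_t^4\le3(\mathbb E\eta_t^2)^2.$$

Hölder's inequality gives $\mathbb E|\eta_t|\ge\sigma\sqrt{a/6}$. Since $\sigma^2/d\ge\nu/3$, we conclude that

$$\mathcal E^2\ge\frac{a\Gamma\nu}{288}.\tag{21}$$

In particular, the worst-case error does not tend to zero for fixed $\beta_1$.

### C.3 Lag of the momentum

Suppose that $a\le1/4$ and $T\ge8$. We show that

$$\mathcal E^2\ge c\min\Big\{L\Delta,\ \frac{L^2\alpha\Delta T}\delta,\ \frac{L^2\alpha\Delta}{\delta a^2T}\Big\}.\tag{22}$$

One variable will move at constant speed. It makes the gradient in a second variable oscillate too fast for the momentum to follow. Let $P=\lfloor\min\{1/(2a),T/4\}\rfloor\ge2$, and set

$$s=\min\Big\{\sqrt{\frac{\alpha\Delta}{4\delta T}},\ \frac\pi P\sqrt{\frac\Delta L}\Big\},\qquad\omega=\frac\pi{sP},\qquad H=\frac L{3\omega}\le\frac{\sqrt{L\Delta}}3.$$

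In the variables $(y,z)$, start from $x_1=(s/2,0)$ and take

$$f(y,z)=\frac H\omega\Big(\frac12+\sin\omega y\Big)\sin\omega z,\qquad h(y,z)=\frac{\delta s}\alpha\big((T+1)s-y\big)_++\iota_{\{z\ge0\}},$$

where $\iota$ is $0$ on the indicated set and $+\infty$ elsewhere.

**Admissibility.** We have $\|\nabla^2f\|\le3H\omega=L$ and $\|\nabla f\|\le2H\le G$. Also $|f|\le9H^2/(2L)\le\Delta/2$ and $h\ge0$. Finally, $F(x_1)\le(T+1)\delta s^2/\alpha\le\Delta/2$.

**Trajectory.** We claim that $x_t=((t-\frac12)s,0)$ for $t\le T+1$. Suppose this holds up to some $t\le T$. Then

$$g_k=\Big(0,\ H\big(\tfrac12+\sin\tfrac{(k-1/2)\pi}P\big)\Big)\qquad(k\le t).$$

In the first coordinate the momentum is $0$ and the preconditioner is $\delta$, so $y$ increases by $s$. The second coordinate stays at $0$ if its momentum is non-negative. To check this, note that

$$U_j=\sum_{k\le j}\sin\frac{(k-1/2)\pi}P=\frac{\sin^2(j\pi/(2P))}{\sin(\pi/(2P))}\in[0,P].$$

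Summation by parts gives

$$\sum_{k\le t}\beta_1^{t-k}(U_k-U_{k-1})=U_t-a\sum_{j<t}\beta_1^{t-1-j}U_j\ge-aPA_t\ge-A_t/2.$$

Thus $m_{t,2}\ge0$, and the claim follows.

**Error.** Every element of $\widehat\partial F(x_t)$ has second coordinate at most $\partial_zf(x_t)$. Among any $2P$ consecutive indices, at least $\lfloor P/2\rfloor\ge P/4$ have sine at most $-1/\sqrt2$. At those indices the distance to $0$ is at least $H/5$.

The indices $2,\dots,T+1$ contain at least $T/(4P)$ disjoint blocks of length $2P$. Hence $\mathcal R_T\ge H/80$. Since $H=LsP/(3\pi)$ and $P\ge\min\{1/a,T\}/8$, this proves (22).

### C.4 Instability with a non-convex penalty

We show that if $C/T\le a\le c$ and $\min\{\rho,L\}\ge66a\delta/\alpha$, then

$$\mathcal E^2\ge c\min\{\delta^2,\ G^2,\ a\delta\Delta/\alpha\}.\tag{23}$$

We prescribe a trajectory in one variable and interpolate functions along it, in the manner of Cartis et al. (2010). Let $H>0$ be such that $H^2$ is a sufficiently small absolute multiple of the minimum in (23).

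**Gradients.** Put $S_t=\sin(at)$. For $t\ge0$ define

$$g_{t+1}=m_t+11HS_t,\qquad u_t=H(2+S_t),\qquad\zeta_{t+1}=-m_t-u_t,$$

where $m_t$ and $D_t$ are computed by (4). Then $m_{t+1}-m_t=11Ha_{t+1}S_t$. By (9), for $t\ge1$,

$$|a_{t+1}S_t|\le(a+1/t)\min\{1,at\}\le2a.$$

Hence consecutive values of $g_t$, and of $\zeta_t$, differ by at most $33aH$.

In any partial sum of $a_{t+1}S_t$, the indices $t\le1/a$ contribute at most $2$ in absolute value. For the other indices, $a_{t+1}$ is non-increasing and at most $2a$. Sums of $S_t$ over intervals are bounded by $1/\sin(a/2)\le\pi/a$. By Abel's inequality, these indices contribute at most $2\pi$. Therefore

$$|g_t|\le CH\le\min\{\delta,G\},\qquad\delta\le D_t\le\delta+CH\le2\delta.$$

**Interpolation.** Let $x_1=0$ and $x_{t+1}=x_t+\alpha u_t/D_t$. Every step has length between $\alpha H/(2\delta)$ and $3\alpha H/\delta$.

On $[x_1,x_{T+2}]$, let $f'$ and $h'$ be the piecewise linear interpolants of $(x_t,g_t)$ and $(x_t,\zeta_t)$. Outside this interval, extend $f'$ by its endpoint values and set $h=+\infty$.

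Both interpolants have slopes at most $66a\delta/\alpha$ in absolute value. So $f$ is $L$-smooth, $|f'|\le G$, and $h$ is $\rho$-weakly convex. For $66a<1$, each $\Omega_t$ is strongly convex. Since $m_t+u_t+h'(x_{t+1})=0$, the algorithm follows the prescribed points.

**Initial gap.** We have $F'(x_{t+1})=H(10S_t-2)$ for $0\le t\le T+1$. The trapezoidal rule is exact on each step, and

$$(2+S_t)(10S_t-2)=1-5\cos(2at)+18\sin(at).$$

It follows that

$$F(x_{t+1})-F(x_t)\ge\frac{\alpha H^2}\delta\Big[1-5\cos(2at)+18\sin(at)-C\Big(a+\frac H\delta\Big)\Big].$$

Our choices ensure that $C(a+H/\delta)\le1$. The trigonometric terms have partial sums bounded by $C/a$. Within a single step, $F$ varies by at most $36\alpha H^2/\delta$. Thus

$$F(x_1)-F_\star\le\frac{C\alpha H^2}{a\delta}\le\Delta.$$

**Error.** The average of $(10S_t-2)^2$ over $1\le t\le T$ is at least $54-C/(aT)$, which exceeds $48$ when $aT$ is large enough. Since $|10S_t-2|\le12$, we get $\mathcal R_T\ge4H$. This proves (23).

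### C.5 Proof of Theorem 3

We may assume that $\mathcal E\le\varepsilon_T$. Let $K$ denote constants that depend only on $L,\Delta,\sigma,G,\rho,\delta,N$. Then $\mathcal E^2\le KT^{-1/2}$, so (20) and (21) give

$$\alpha\ge T^{-1/2}/K,\qquad a\le KT^{-1/2}.\tag{24}$$

For large $T$, (22) therefore applies. Its first two entries are at least $1/K$, while $\mathcal E^2\le KT^{-1/2}$. So the third entry is the minimum, and

$$\mathcal E^2\ge c\,\frac{L^2\alpha\Delta}{\delta a^2T}.\tag{25}$$

Multiply (20), (25) and the square of (21), and take the square root. Both $\alpha$ and $a$ cancel, leaving

$$\mathcal E^4\ge c\,L\sqrt\kappa\;\frac{\Delta\Gamma\nu}T.\tag{26}$$

Inequality (25) also gives $\alpha/a^2\le KT^{1/2}$. With (24), this implies $a\ge T^{-1/2}/K$ and $\alpha/a\le K$. For large $T$ we thus have $C/T\le a\le c$, and the right-hand side of (23) is at least $1/K>\mathcal E^2$. The remaining hypothesis of Section C.4 must therefore fail:

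$$\frac a\alpha>\frac{\min\{\rho,L\}}{66\,\delta}.$$

Multiplying (20) by (21) now gives

$$\mathcal E^4\ge c\,\frac a\alpha\,\frac{\Gamma^2\Delta\nu}T\ge c\,\min\{\rho,L\}\,\kappa\;\frac{\Delta\Gamma\nu}T.\tag{27}$$

Adding (26) and (27) yields $\mathcal E\ge c\,\varepsilon_T$. All thresholds on $T$ were independent of $\alpha,\beta_1,\beta_2$. Halving $c$ gives a problem that attains the stated bound. ∎
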